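\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[letterpaper,margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\uw}{\mathrm{uw}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cp}{\xrightarrow{p}}
\newcommand{\cd}{\xrightarrow{d}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{alemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of asymptotic normality for unweighted estimation under
measurement constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When responses are costly, a generalized linear model can be fitted to a
subsample chosen from the covariates and a pilot estimate. Wang, Wang and Xiong
(2022) showed that the unweighted fit to such a subsample is asymptotically
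normal. Their proof uses three martingale limit theorems, a central limit
theorem for exchangeable arrays and stochastic equicontinuity. We replace all of
these by an elementary bound on the effect of the pilot and one calculation with
an exact characteristic function. The calculation gives both components of the
asymptotic variance and the limiting curvature of the objective function at
once. It needs none of the additional moment conditions of the original theorem,
and it permits a pilot of size $o(n)$ in place of $o(\sqrt n)$.

\medskip
\noindent{\it keywords}: Characteristic Function; Generalized Linear Models;
Subsampling

\noindent{\it MSC2020}: Primary 62D05; secondary 62J12, 60F05
\end{abstract}

\section{INTRODUCTION}

In many large data sets every covariate is recorded, but the budget allows only
some of the responses to be measured. Zhang, Ning and Ruppert (2021) found
optimal sampling probabilities for generalized linear models (GLMs) in this
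situation, and fitted the subsample with inverse probability weights. Wang, Wang
and Xiong (2022), hereafter WWX, proposed to keep the probabilities and discard
the weights. Their main theorem gives a linear expansion and the unconditional
normal limit of the resulting estimator. Two kinds of dependence must be handled
in its proof: a data point may be drawn several times, and the sampling
probabilities are estimated from a pilot whose points may be drawn again.

This paper gives a short proof of that theorem. WWX treat the Hessian by a
martingale law of large numbers and stochastic equicontinuity. They split the
score into two parts and treat these by two martingale central limit theorems
and one for exchangeable arrays, with separate arguments for vanishing and
positive sampling fractions. We use instead the fact that, given the data, the
characteristic function of a sum over $r$ draws is exactly $(1+A_n/r)^r$, where
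$A_n$ is built from full data averages. We leave the sum uncentered, so that
$A_n$ has a random limit, which carries the variance due to the full data. We
also put the Taylor remainder of the objective function into the same sum, so
that the Hessian needs no separate analysis. No Lindeberg or uniform
integrability condition has to be checked, and the only central limit theorem
used is the one for i.i.d.\ vectors.

We briefly review related work. Ma, Mahoney and Yu (2015) studied unweighted
fits to leverage samples. Wang, Zhu and Ma (2018) derived optimal subsampling
probabilities for logistic regression, and Wang (2019) improved their estimator
by an unweighted fit with a bias correction. For inverse probability weighted
estimators, Wang, Zou and Wang (2022) obtained unconditional limits with a
positive sampling fraction, and Vayness and Sangnier (2026) obtained such limits
for kernel methods using martingales. Wang and Xi (2026) allowed a large pilot
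to be reused in a weighted fit, under Poisson sampling from a fixed data set.
These last three papers assume a lower bound on the sampling probabilities,
which may fail here. We know of no proof of the theorem of WWX other than the
original.

The closest arguments to ours come from sequential Monte Carlo. If the sampling
probabilities were known, the scheme would be sampling importance resampling,
and the limit of the score would follow from Douc and Moulines (2008, Theorem 4
and Example 4 of the arXiv version); see also Chopin (2004, Lemma A.3).
Conditioning on the first stage inside a characteristic function is a standard
device there, and similar conditioning is standard in two-phase sampling (Chen
and Rao, 2007) and in subsampling. It usually serves to join a conditional
central limit theorem to a first stage limit. We borrow the device but use none
of these theorems. Like WWX, we separate the pilot from the remaining data and
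finish with the convexity argument of Hjort and Pollard (1993). Our contribution
is the single joint calculation in Lemma~\ref{lm:sub} and the pilot bound in
Lemma~\ref{lm:pilot}.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:theory} states the
algorithm and the results, and Section~\ref{sec:conclusion} concludes. All
proofs are in the Appendix.

\section{BACKGROUND AND MODEL SETUP}\label{sec:setup}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ copies of $Z=(X,Y)$. The
covariate $X\in\mathbb R^p$ includes an intercept, so $\|X\|\ge1$. Given $X=x$,
the response has density $\exp\{yx^T\beta_0-b(x^T\beta_0)\}$ with respect to a
fixed measure with cumulant function $b$. The true parameter $\beta_0$ is an
interior point of a compact set $\mathbb B$. For $z=(x,y)$, write
\[
\ell(z,\beta)=b(x^T\beta)-yx^T\beta,\qquad
\xi(z)=\{b'(x^T\beta_0)-y\}x,\qquad
\sigma(x)=\sqrt{b''(x^T\beta_0)}.
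\]
The loss $\ell$ is convex in $\beta$, and its gradient $\xi$ at $\beta_0$
satisfies
\begin{equation}\label{eq:moments}
\E(\xi\mid X)=0,\qquad \E(\xi\xi^T\mid X)=\sigma^2XX^T.
\end{equation}
We omit the arguments of functions when they are clear.

Let $\Phi=\E(\sigma^2XX^T)$ and fix a matrix $L$. The probabilities that are
optimal for inverse probability weighted estimation of $L\beta_0$ are
proportional to $w(X_i)$, where
\[
w(x)=\sigma(x)\|L\Phi^{-1}x\|.
\]
The choice $L=I$ is that of Zhang, Ning and Ruppert (2021). The limits below
involve
\[
m=\E(w),\qquad \Gamma=\E(w\sigma^2XX^T),\qquad \Omega=\E(w^2\sigma^2XX^T).
\]
By \eqref{eq:moments}, we also have $\Gamma=\E(w\xi\xi^T)$ and
$\Omega=\E(w^2\xi\xi^T)$.

\section{UNWEIGHTED ESTIMATION AND ASYMPTOTIC THEORY}\label{sec:theory}

\subsection{Notation and main algorithm}

Write $P_kf=k^{-1}\sum_{i=1}^kf(Z_i)$. Norms are Euclidean for vectors and
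Frobenius for matrices, and $C$ denotes a constant that may change from line to
line. The pilot is a simple random sample of $r_\rp\le n$ distinct data points.
Its indices are independent of the data, so we may label it
$Z_1,\dots,Z_{r_\rp}$. The procedure of WWX is then as follows.

\begin{algorithm}[H]
\caption{The unweighted estimator of WWX}
\begin{algorithmic}[1]
\STATE Let $\hat\beta_\rp$ minimize $P_{r_\rp}\ell(\cdot,\beta)$. Put
$\hat\sigma(x)=\sqrt{b''(x^T\hat\beta_\rp)}$ and
$\hat\Phi_\rp=P_{r_\rp}(\hat\sigma^2XX^T)$.
\STATE Put $\hat w(x)=\hat\sigma(x)\|L\hat\Phi_\rp^{-1}x\|$,
$\hat m=P_n\hat w$ and $\pi_i=\hat w(X_i)/(n\hat m)$.
\STATE Draw $Z_1^*,\dots,Z_r^*$ with replacement from $Z_1,\dots,Z_n$, with
probabilities $\pi_1,\dots,\pi_n$. Let $\hat\beta_\uw$ minimize
$\sum_{j=1}^r\ell(Z_j^*,\beta)$. The corresponding estimating function is
\[
\Psi^*_\uw(\beta)=\frac1r\sum_{j=1}^r\{b'(X_j^{*T}\beta)-Y_j^*\}X_j^*.
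\]
\end{algorithmic}
\end{algorithm}

Throughout, $r\to\infty$ and $r_\rp\to\infty$ as $n\to\infty$. The proofs show
that, with probability tending to one, every step is well defined and it makes
no difference whether one minimizes over $\mathbb B$ or over $\mathbb R^p$.
Undefined quantities may be given arbitrary fixed values.

\subsection{Asymptotic normality of $\hat\beta_\uw$}

We use the three regularity conditions of WWX.

\begin{assumption}\label{A1}
The function $b''$ is continuous and bounded.
\end{assumption}
\begin{assumption}\label{A2}
$\E\|X\|^4<\infty$.
\end{assumption}
\begin{assumption}\label{A3}
The matrix $\E\{\inf_{\beta\in\mathbb B}b''(X^T\beta)XX^T\}$ is positive
definite. Moreover, $\sup_{\beta\in\mathbb B}|b'''(x^T\beta)|\le h(x)$ for some
$h$ with $\E\{h(X)\|X\|^4\}<\infty$.
\end{assumption}

Under these conditions $\Phi$ is positive definite, $w(x)\le C\|x\|$, and $m$,
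$\Gamma$ and $\Omega$ are finite. Also $\sigma>0$: a zero variance would make
the exponential family a point mass, so that $b''\equiv0$, contrary to
Assumption~\ref{A3}.

Our first lemma describes the effect of estimating $w$ from the pilot.

\begin{lemma}\label{lm:pilot}
Under Assumptions \ref{A1}--\ref{A3},
$(\hat\beta_\rp,\hat\Phi_\rp,\hat m)\cp(\beta_0,\Phi,m)$ and
\[
\sqrt n\,P_n\{(\hat w-w)\xi\}=O_p\bigl(\sqrt{r_\rp/n}\bigr)+o_p(1).
\]
\end{lemma}

We turn to the subsample. For $s\in\mathbb R^p$ and $\tau\in\mathbb R$, Taylor's
formula reads
\begin{equation}\label{eq:taylor}
\begin{gathered}
\ell(z,\beta_0+\tau s)-\ell(z,\beta_0)=\tau s^T\xi(z)+\tau^2d_{\tau,s}(x),\\
d_{\tau,s}(x)=(x^Ts)^2\int_0^1(1-v)\,b''(x^T\beta_0+v\tau x^Ts)\,dv.
\end{gathered}
\end{equation}
For fixed $s$, the function $d_{\tau,s}$ is continuous in $\tau$, lies between
$0$ and $C\|x\|^2$, and equals $\sigma^2(x^Ts)^2/2$ at $\tau=0$. Sum
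\eqref{eq:taylor} over the subsample with $\tau=r^{-1/2}$. This shows that
$\sqrt r(\hat\beta_\uw-\beta_0)$ minimizes the convex function
\begin{equation}\label{eq:local}
s\mapsto s^TS_n+R_n(s),\quad\text{where}\quad
S_n=\sqrt r\,\Psi_\uw^*(\beta_0),\quad
R_n(s)=\frac1r\sum_{j=1}^rd_{\tau,s}(X_j^*).
\end{equation}
The second lemma gives the limits of both terms.

\begin{lemma}\label{lm:sub}
Let Assumptions \ref{A1}--\ref{A3} hold, with $m>0$. Suppose that
$W_n:=\sqrt r\,P_n(\hat w\xi)\cd W$. Then
\[
mS_n\cd W+G\qquad\text{and}\qquad
R_n(s)\cp\frac{s^T\Gamma s}{2m}\quad\text{for each }s,
\]
where $G\sim N(0,m\Gamma)$ is independent of $W$.
\end{lemma}

The two lemmas yield the main result, which contains Theorem 1 of WWX.

\begin{theorem}\label{th:main}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\Gamma$ be positive definite, and
let $r=O(n)$. Then
\begin{equation}\label{eq:expansion}
\hat\beta_\uw-\beta_0=-\Gamma^{-1}\hat m\Psi_\uw^*(\beta_0)+o_p(1/\sqrt r).
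\end{equation}
If also $r/n\to\rho\in[0,\infty)$ and $r_\rp/n\to0$, then
\begin{equation}\label{eq:clt}
\sqrt r(\hat\beta_\uw-\beta_0)\cd
N\bigl(0,\;m\Gamma^{-1}+\rho\,\Gamma^{-1}\Omega\Gamma^{-1}\bigr).
\end{equation}
\end{theorem}

\begin{remark}
For \eqref{eq:clt}, WWX further assume that $\rho<1$, that $r_\rp=o(\sqrt n)$,
and that
\[
\E\bigl\{|b'(X^T\beta_0)-Y|^{a}\|X\|^{2a}\bigr\}<\infty
\]
for some $a>4$, or for some $a>2$ if $\rho=0$. In a Gaussian linear model with
$\rho>0$, this requires more than eight moments of $X$, whereas four suffice
here. In their range $r_\rp=o(\sqrt n)$, Theorem~\ref{th:main} also covers a
pilot drawn with replacement, since a repeated index has probability at most
$r_\rp^2/n\to0$.
\end{remark}

\begin{remark}
WWX state \eqref{eq:expansion} for a subsample without displaying a bound on
$r$. The condition $r=O(n)$ holds for every subsample that is no larger than the
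data set, and some such bound is needed. Consider logistic regression with $X=1$,
$L=1$ and $\beta_0\ne0$, and take $r=n^2$ and $r_\rp=o(n)$. The remainder in
\eqref{eq:expansion} is then
$\sigma^{-1}(\hat\sigma^{-1}-\sigma^{-1})\Psi_\uw^*(\beta_0)+O_p(1/n)$. By the
delta method its exact order is $(nr_\rp)^{-1/2}$, which exceeds $r^{-1/2}$.
\end{remark}

\subsection{Efficiency of the unweighted estimator}

Put $\Lambda=\E(w^{-1}\sigma^2XX^T)$. WWX compute the asymptotic variance of the
weighted estimator to be $m\Phi^{-1}\Lambda\Phi^{-1}+\rho\Phi^{-1}$, and compare
it with \eqref{eq:clt} term by term. We include their comparison for
completeness. Its proof was already short, and the Appendix only rephrases it.

\begin{theorem}[WWX, Theorem 2]\label{th:eff}
Suppose that $\Phi$, $\Gamma$ and $\Lambda$ are finite and positive definite.
Then $\Gamma^{-1}\le\Phi^{-1}\Lambda\Phi^{-1}$ and
$\Gamma^{-1}\Omega\Gamma^{-1}\ge\Phi^{-1}$ in the Loewner order.
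\end{theorem}

In particular, discarding the weights cannot increase the asymptotic variance
when $\rho=0$.

\section{CONCLUSION}\label{sec:conclusion}

The limit theory of the unweighted estimator follows from a bound on the effect
of the pilot and an exact formula for a characteristic function. One argument
covers vanishing and positive sampling fractions, under weaker conditions than
were previously required. When the pilot is a positive fraction of the full
data, the argument still gives the expansion \eqref{eq:expansion}. Extending
\eqref{eq:clt} to that case would need a sharper form of Lemma~\ref{lm:pilot}.

\appendix

\section{Proofs and technical details}

\subsection{Proofs of asymptotic results}

We need two standard facts, neither of which concerns subsampling. We recall
their short proofs. The first is a form of Lemma 4.3 of Newey and McFadden
(1994).

\begin{alemma}\label{lm:lln}
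Let $f_\theta(z)$ be continuous in a Euclidean parameter $\theta$, and suppose
that $|f_\theta|\le F$ for $\theta$ near $\theta_0$, where $\E F(Z)<\infty$. If
$k\to\infty$ and $\hat\theta\cp\theta_0$, then
$P_kf_{\hat\theta}\cp\E f_{\theta_0}$, however $\hat\theta$ depends on the data.
\end{alemma}

\begin{proof}
Put $D_\delta=\sup_{\|\theta-\theta_0\|\le\delta}|f_\theta-f_{\theta_0}|$. With
probability tending to one,
$|P_kf_{\hat\theta}-P_kf_{\theta_0}|\le P_kD_\delta$. Apply the law of large
numbers to $f_{\theta_0}$ and $D_\delta$, and note that $\E D_\delta\to0$ as
$\delta\to0$ by dominated convergence.
\end{proof}

The second is the Basic Corollary of Hjort and Pollard (1993).

\begin{alemma}\label{lm:convex}
Let $K_n(s)=s^TU_n+V_n(s)$ be random convex functions on $\mathbb R^p$. Suppose
that $U_n=O_p(1)$ and $V_n(s)\cp s^THs/2$ for each $s$, where $H$ is positive
definite. Then $K_n$ attains its minimum with probability tending to one, and
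every minimizer equals $-H^{-1}U_n+o_p(1)$.
\end{alemma}

\begin{proof}
Random convex functions on $\mathbb R^p$ that converge pointwise in probability
to a finite nonrandom limit do so uniformly on compact sets (Pollard, 1991).
With $s_n=-H^{-1}U_n$ and $\delta>0$, it follows that
$K_n(s_n+v)-K_n(s_n)=v^THv/2+o_p(1)$ uniformly over $\|v\|=\delta$. With
probability tending to one this difference is positive on the sphere, and hence,
by convexity, outside it.
\end{proof}

In both uses of Lemma~\ref{lm:convex} below, the minimizer over $\mathbb R^p$
converges in probability to the interior point $\beta_0$ on the original scale.
Restricting it to $\mathbb B$ therefore has no effect, with probability tending
to one.

\subsubsection{Proof of Lemma \ref{lm:pilot}}

\begin{proof}
\emph{The pilot estimates.} Summing \eqref{eq:taylor} over the pilot, with
$\tau=r_\rp^{-1/2}$, gives $s^T\sqrt{r_\rp}\,P_{r_\rp}\xi+P_{r_\rp}d_{\tau,s}$.
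Here $\sqrt{r_\rp}\,P_{r_\rp}\xi=O_p(1)$ by \eqref{eq:moments}, and
$P_{r_\rp}d_{\tau,s}\cp s^T\Phi s/2$ by Lemma~\ref{lm:lln}. Thus
$\hat\beta_\rp-\beta_0=O_p(r_\rp^{-1/2})$ by Lemma~\ref{lm:convex}. With
probability tending to one, the mean value theorem now gives
\begin{equation}\label{eq:sigma}
\sigma|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|
\le h(x)\|x\|\,\|\hat\beta_\rp-\beta_0\|\qquad\text{for all }x.
\end{equation}
Both terms of
\[
\hat\Phi_\rp-\Phi=P_{r_\rp}\{(\hat\sigma^2-\sigma^2)XX^T\}
+\{P_{r_\rp}(\sigma^2XX^T)-\Phi\}
\]
are $O_p(r_\rp^{-1/2})$, the first by \eqref{eq:sigma} and Assumption~\ref{A3},
and the second by Chebyshev's inequality. Hence
\[
\Delta:=\|\hat\beta_\rp-\beta_0\|+\|\hat\Phi_\rp^{-1}-\Phi^{-1}\|
=O_p(r_\rp^{-1/2}).
\]
As a function of $(\hat\beta_\rp,\hat\Phi_\rp^{-1})$, the weight $\hat w(x)$ is
continuous, and it is at most $C\|x\|$ near $(\beta_0,\Phi^{-1})$. We can
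therefore apply Lemma~\ref{lm:lln} to averages involving $\hat w$. In
particular, $\hat m\cp m$.

\emph{Points outside the pilot.} Condition on the pilot and on all covariates.
The terms $\{(\hat w-w)\xi\}(Z_i)$ with $i>r_\rp$ are then independent and
centered. By \eqref{eq:moments}, their sum divided by $\sqrt n$ has conditional
mean squared norm at most
\[
P_n\{(\hat w-w)^2\sigma^2\|X\|^2\}.
\]
This is $o_p(1)$ by Lemma~\ref{lm:lln}, with $F=C\|X\|^4$. By the conditional
Chebyshev inequality, these terms contribute $o_p(1)$ to
$\sqrt nP_n\{(\hat w-w)\xi\}$.

\emph{Points in the pilot.} The triangle inequality gives
$|\hat w-w|\le C(|\hat\sigma-\sigma|+\Delta)\|x\|$. By \eqref{eq:sigma},
\[
\|(\hat w-w)\xi\|\le C\Delta J,\qquad\text{where}\quad
J=(1+h)\|X\|^2\,\|\xi\|/\sigma.
\]
Since $\E(\|\xi\|\mid X)\le\sigma\|X\|$, we have
$\E J\le\E\{(1+h)\|X\|^3\}<\infty$. The pilot therefore contributes at most
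$Cn^{-1/2}\Delta\sum_{i\le r_\rp}J(Z_i)=O_p(\sqrt{r_\rp/n})$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lm:sub}}

\begin{proof}
Fix $s,t\in\mathbb R^p$ and $u\in\mathbb R$. Put
$f_\tau=\tau t^T\xi+\tau^2u\,d_{\tau,s}$, and define $q_\tau$ by
\[
e^{\ii f_\tau}=1+\ii\tau t^T\xi+\tau^2q_\tau\quad(\tau\ne0),\qquad
q_0=\ii u\,d_{0,s}-\tfrac12(t^T\xi)^2.
\]
Expanding the exponential shows that $q_\tau$ is continuous in $\tau$, including
at $0$. The inequality $|e^{\ii(a+c)}-1-\ii a|\le|c|+a^2/2$ for real $a,c$ gives
$|q_\tau|\le C(\|X\|^2+\|\xi\|^2)$. Now set $\tau=r^{-1/2}$. Apply
Lemma~\ref{lm:lln} with $\hat\theta=(\hat\beta_\rp,\hat\Phi_\rp^{-1},\tau)$ and
the integrable bound $F=C\|X\|(\|X\|^2+\|\xi\|^2)$ to get
\begin{equation}\label{eq:q}
P_n(\hat wq_\tau)\cp\E(wq_0)=\tfrac12\bigl(\ii u\,s^T\Gamma s-t^T\Gamma t\bigr).
\end{equation}

We have $t^TS_n+uR_n(s)=\sum_{j=1}^rf_\tau(Z_j^*)$, and the draws are i.i.d.\
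given the data. So on the event $\hat m>0$, whose probability tends to one,
\[
\varphi_n:=\E\bigl(e^{\ii t^TS_n+\ii uR_n(s)}\bigm|Z_1,\dots,Z_n\bigr)
=\left\{\frac{P_n(\hat we^{\ii f_\tau})}{\hat m}\right\}^r
=\left(1+\frac{A_n}{r}\right)^r,
\]
where, by \eqref{eq:q} and Slutsky's theorem,
\[
A_n:=\frac{\ii t^TW_n+P_n(\hat wq_\tau)}{\hat m}\;\cd\;
A:=\frac{\ii t^TW}{m}+\frac{\ii u\,s^T\Gamma s-t^T\Gamma t}{2m}.
\]
Since $(1+a/r)^r\to e^a$ uniformly on bounded subsets of $\mathbb C$, it follows
that $\varphi_n\cd e^A$. Since $|\varphi_n|\le1$, the expectations converge too:
\[
\E e^{\ii t^TS_n+\ii uR_n(s)}=\E\varphi_n\;\to\;
\E\bigl(e^{\ii t^TW/m}\bigr)\,e^{-t^T\Gamma t/(2m)}\,
e^{\ii u\,s^T\Gamma s/(2m)}.
\]
As a function of $(t,u)$, the limit is the characteristic function of
$\bigl((W+G)/m,\;s^T\Gamma s/(2m)\bigr)$. L\'evy's continuity theorem gives both
assertions.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:main}}

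\begin{proof}
Since $\Gamma\ne0$, we have $m>0$. The classical central limit theorem gives
$\sqrt nP_n(w\xi)\cd N(0,\Omega)$, and Lemma~\ref{lm:pilot} gives
\begin{equation}\label{eq:W}
W_n=\sqrt{r/n}\,\Bigl\{\sqrt nP_n(w\xi)+O_p\bigl(\sqrt{r_\rp/n}\bigr)
+o_p(1)\Bigr\}.
\end{equation}
Thus $W_n=O_p(1)$, and every subsequence has a further subsequence along which
$W_n$ converges in distribution. Along the latter, Lemma~\ref{lm:sub} allows us
to apply Lemma~\ref{lm:convex} to \eqref{eq:local} with $H=\Gamma/m$. We obtain
\[
\sqrt r(\hat\beta_\uw-\beta_0)=-\Gamma^{-1}mS_n+o_p(1)
=-\Gamma^{-1}\hat mS_n+o_p(1).
\]
The first subsequence was arbitrary, so \eqref{eq:expansion} holds.

If $r/n\to\rho$ and $r_\rp/n\to0$, then \eqref{eq:W} gives
$W_n\cd N(0,\rho\Omega)$. By Lemma~\ref{lm:sub},
$\hat mS_n\cd N(0,m\Gamma+\rho\Omega)$, and \eqref{eq:clt} follows from
\eqref{eq:expansion}.
\end{proof}

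\subsection{Proof of the efficiency comparison}

\begin{proof}[Proof of Theorem \ref{th:eff}]
The stacked vectors $(w^{1/2}\sigma X,\,w^{-1/2}\sigma X)$ and
$(\sigma X,\,w\sigma X)$ have second moment matrices
\[
\begin{pmatrix}\Gamma&\Phi\\ \Phi&\Lambda\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\Phi&\Gamma\\ \Gamma&\Omega\end{pmatrix}.
\]
Their Schur complements $\Lambda-\Phi\Gamma^{-1}\Phi$ and
$\Omega-\Gamma\Phi^{-1}\Gamma$ are therefore positive semidefinite. Multiply the
first on both sides by $\Phi^{-1}$ and the second on both sides by
$\Gamma^{-1}$.
\end{proof}

\end{document}
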